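# From partial alignment to exact subgraph isomorphism in sparse random graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We are given an Erdős–Rényi graph of constant mean degree λ and an unlabeled copy of the subgraph induced by a random fraction s of its nodes. Tree correlation testing can locate part of this pattern. We ask when an actual subgraph isomorphism, placing every node, can be found in polynomial time. For λs < 1 we give such an algorithm, although partial alignment is impossible there. For λs > 1 we show that every subgraph isomorphism yields a partial alignment. Once λs exceeds a constant times log(2+λ), we prove that the two tasks are polynomial-time equivalent.**
In particular, the problem is solvable exactly whenever s exceeds Otter's constant and λ is a large constant. This completes the partial solution of Maier and Massoulié.

***Index Terms*—subgraph isomorphism, graph alignment, sparse Erdős–Rényi graphs, resampling**

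## I. Introduction

The subgraph isomorphism problem asks for a copy of a pattern graph inside a host graph. It is NP-hard already for a forest inside a tree [8]. We study its induced, planted version, where the pattern is obtained from a random host by deleting nodes and erasing labels.

Without deletions this is graph isomorphism, which canonical labeling solves on sparse random graphs [9]. With deletions, the problem appears in Remark 3 of [1] as a case of asymmetric graph alignment. Building on [3], [4], Maier and Massoulié [1], [2] locate a positive fraction of the pattern when the retention probability exceeds Otter's constant $\alpha\approx0.338$ and the degree is a large constant. In the edge-subsampled model, the algorithms of [5], [6] match all nodes, but only at logarithmic degree or more. Information-theoretic limits for exact recovery of a planted pattern are given in [7].

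All these works aim at the planted correspondence, which cannot be fully recovered at constant degree. Subgraph isomorphism asks for something else: *any* copy will do, but it must be complete. We know of no earlier polynomial-time guarantee for this task at constant degree. We determine how it relates to alignment.

### A. Host and pattern model

Fix $\lambda>0$ and $s\in(0,1)$, and put $p=\lambda/n$ and $\mu=\lambda s$. The host is $G\sim\mathrm{ER}(n,p)$. Each node enters a set $B$ independently with probability $s$. The pattern $H$ is a uniformly relabeled copy of $G[B]$, so its mean degree is $\mu$. This is the model with differing node numbers of [1], with parameters $1$ and $s$.

Algorithms receive $G,H,\lambda,s$, may be randomized, and perform arithmetic at unit cost. In proofs we identify $V(H)$ with $B$, so the planted map is the identity.

### B. Goal: An embedding of the whole pattern

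**Definition 1.** An *embedding* is an injection $\varphi:V(H)\to[n]$ such that $uv\in E(H)$ if and only if $\varphi(u)\varphi(v)\in E(G)$.

**Definition 2** ([1])**.** A partial map from $V(G)$ to $V(H)$ achieves *one-sided partial alignment* if, for some constant $\beta>0$ and with high probability, it has at least $\beta n$ correct pairs and $o(n)$ incorrect ones.

We obtain the following picture, where $C_0$ is an absolute constant.

| Regime | Finding an embedding is | Result |
|---|---|---|
| $\lambda s<1$ | polynomial, while alignment is impossible | Theorem 1 |
| $\lambda s>1$ | at least as hard as alignment | Theorem 2 |
| $\lambda s\ge C_0\log(2+\lambda)$ | equivalent to alignment | Theorem 2 |
| $s>\alpha$, $\lambda\ge\lambda_0(s)$ | polynomial | Corollary 1 |

### C. Notations

- We write *whp* for "with probability tending to 1", $\mathbb P_G$ and $\mathbb E_G$ for conditioning on $G$, and $\Lambda=\max(\lambda,1)$.
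- For $X\subset[n]$, the set $\overline X$ consists of $X$ and its neighbors in $G$. Two sets *clash* if they intersect or are joined by an edge.
- For a tree $T$ with $|T|$ nodes, let $\Psi(T)=\sum_{x\in T}\log(\deg_T(x)!)$. Rooting at a center shows that $|\mathrm{Aut}\,T|\le2e^{\Psi(T)}$. There are at most $4^k$ unlabeled trees with at most $k$ nodes.

## II. Trees in sparse graphs

Let $N_T(s)$ be the number of components of $H$ isomorphic to the tree $T$, and set
$$m_T(s)=\frac{n\,(\lambda se^{-\lambda s})^{|T|}}{\lambda\,|\mathrm{Aut}\,T|}.$$
The following moment estimates are proved in Appendix A.

**Lemma 1.**

*(a) Summing over the $k$-node subtrees $T$ of $G$, we have $\mathbb E\sum_Te^{\Psi(T)}\le n(8\Lambda)^k$.*

*(b) Fix $\gamma>0$. Consider at most $n^\gamma$ trees, each with $|T|\le\log n$ and $m_T(s)\ge n^{2\gamma}$. Whp, $N_T(s)=(1+o(1))m_T(s)$ uniformly over these trees.*

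*(c) Let $C_1=4\log(e^2\Lambda)$. Whp, all degrees of $G$ are at most $\log n$, and every subgraph with $v\le\log^5n$ nodes has at most $v+C_1v/\log n$ edges. In particular, two nodes have at most two common neighbors.*

Small components cannot be aligned. The reason is symmetry, as in [10].

**Lemma 2.** *For fixed $t$, any estimator matches correctly, in expectation, $O_t(1)$ nodes from components of $H$ with fewer than $t$ nodes.*

*Proof.* Given $G$, $B$ and the labeled graph $H$, the planted map is a uniform isomorphism between $H$ and $G[B]$. Each orbit of $\mathrm{Aut}\,G[B]$ therefore contributes at most one correct pair in expectation. The nodes in question form $O_t(1)$ orbits. □

For $\mu<1$, the fraction of nodes in components of size at least $t$ vanishes as $t\to\infty$. Partial alignment is thus impossible in that regime.

## III. Embedding algorithm for subcritical patterns

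**Theorem 1.** *If $\lambda s<1$, a polynomial-time algorithm finds an embedding whp.*

We must place the components of $H$ on pairwise non-clashing sets. Frequent shapes can be taken from a new random sample of $G$. The difficulty lies in the rare shapes. There are polynomially many of them, and they may have very few copies, which compete for the same nodes.

### A. Sites and their weights

Whp, all components of $H$ have at most $L=A\log n$ nodes, for a constant $A=A(\mu)$. The number of nodes in components containing a cycle is bounded in probability [17].

Fix $\tilde s$ with $s<\tilde s<\min(1,1/\lambda)$. Let $\delta=(1-s)/10$, and let $\varepsilon>0$ be small in terms of $\lambda$ and $s$. A tree $T$ with at most $L$ nodes is

- *large* if $|T|>\varepsilon\log n$;
- *heavy* if $|T|\le\varepsilon\log n$ and $\Psi(T)\ge(1-\delta)\log n$;
- *common* otherwise.

A *site* is a set $S\subset[n]$ inducing a large or heavy tree in $G$. Under Lemma 1(c), any set $S$ of at most $L$ nodes satisfies $|\overline S|\le D:=L(1+\log n)$.

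**Lemma 3.** *There are constants $c,C>0$ for which $G$ whp has the following properties, where*
$$w(S):=C\,s^{|S|}(1-s)^{|\overline S\setminus S|}=C\,\mathbb P_G(S\text{ is a component of }H).$$

*(a) The sites can be listed in polynomial time.*

*(b) Among heavy sites, clashing is an equivalence relation.*

*(c) For $j\le2\log^2n$ distinct sites, $\mathbb P_G(S_1,\dots,S_j\text{ are components of }H)\le\prod_iw(S_i)$.*

*(d) For every node $v$,*
$$\sum_{\text{large }S\ni v}w(S)\le n^{-c},\qquad\sum_{\text{heavy }S\ni v}w(S)\le n^{-c/\log\log n}.$$

The proof is in Appendix B. The essential point is that (d) holds even at the most atypical nodes of the host.

### B. Merging and resampling

Let $(T_i)_{i\in I}$ be the large and heavy components of $H$. A *placement* of $J\subset I$ is a tuple $(S_i)_{i\in J}$ of pairwise non-clashing sites with $G[S_i]\cong T_i$. The planted map provides one. Let $\nu_J$ be the law on placements proportional to $\prod_iw(S_i)$.

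---

**Algorithm 1** (merge and resample)

**Input:** $G$ and $(T_i)_{i\in I}$. **Output:** a placement of $I$.

1. Make each $\{i\}$ a block and draw its placement from $\nu_{\{i\}}$.
2. **While** the placements of two blocks $J',J''$ clash, replace these blocks by $J'\cup J''$ and draw a new placement from $\nu_{J'\cup J''}$.
3. **Return** the union of the placements.

---

Resampling upon conflict is the idea of Moser and Tardos [11]. Here a given conflict may have probability close to one, so we do not use a local lemma condition. We instead average over the planted pattern, through the Bayes identity (1) below.

**Proposition 1.** *Fix $G$ satisfying Lemmas 1(c) and 3, with $n$ large, and let $\rho=(\log n)^{-10}$.*

*(a) With probability at least $1-2\rho$, every block has fewer than $\log n$ components, of which fewer than $2/c$ are large.*

*(b) For $X\subset[n]$, let $U_X$ count the final blocks with fewer than $\log n$ components whose placement meets $X$. For $1\le j\le\lceil\log n\rceil$,*
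$$\mathbb E_G[U_X(U_X-1)\cdots(U_X-j+1)]\le(2\rho|X|)^j.$$

*Proof.* Given $H$, draw independent $Y_J\sim\nu_J$ for all $J\subset I$. Let the algorithm use $Y_J$ if block $J$ is formed.

A *history* is an ordered binary tree whose leaves are distinct elements of $I$. Each of its nodes carries the placement $Y_J$ of the set $J$ of leaves below it. The history is *realized* if the placements of any two siblings clash. Every block is the leaf set of a realized history.

Put $z(S)=n^{c/2}$ for large sites and $z(S)=e$ for heavy sites. Lemma 3(d) gives $\sum_{S\ni v}z(S)w(S)\le\rho$ for all $v$.

Let $\tau$ be a binary tree shape with $k$ leaves, and let $\mathbf S=(S_1,\dots,S_k)$ be non-clashing sites. Let $q_\tau(\mathbf S)$ be the probability that $\tau$ is realized when its leaves are components isomorphic to $G[S_1],\dots,G[S_k]$. Write $\nu_{\mathbf S}$ for the placement law of these components. Define a measure on non-clashing tuples by
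$$W_\tau(\mathbf S)=q_\tau(\mathbf S)\prod_iz(S_i)w(S_i).$$
Both $q_\tau$ and $z$ depend only on isomorphism types. Conditioning $W_\tau$ on the types therefore gives the placement law. Hence, for every set $\mathcal A$ of tuples,
$$\sum_{\mathbf S}W_\tau(\mathbf S)\,\nu_{\mathbf S}(\mathcal A)=W_\tau(\mathcal A).\tag{1}$$

Let $\kappa=D\rho\log^2n=o(1)$. We claim that for $k\le2\log n$, every leaf $\ell$, site $S$ and node $v$,
$$W_\tau(S_\ell=S)\le z(S)w(S)\kappa^{k-1},\qquad W_\tau(\mathbf S\text{ covers }v)\le k\rho\kappa^{k-1}.\tag{2}$$
The second bound follows from the first, which is clear for $k=1$. Otherwise let $\tau$ have subtrees $\tau',\tau''$ with $k',k''$ leaves, where $\ell$ belongs to $\tau'$. With independent $Y'\sim\nu_{\mathbf S'}$ and $Y''\sim\nu_{\mathbf S''}$,
$$W_\tau(\mathbf S',\mathbf S'')\le W_{\tau'}(\mathbf S')\,W_{\tau''}(\mathbf S'')\,\mathbb P(Y'\text{ and }Y''\text{ clash}).$$
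Fix $\mathbf S'$ and $Y'$. A clash requires $Y''$ to cover one of at most $k'D$ nodes. By (1) and induction, the sum over $\mathbf S''$ contributes at most
$$k'D\cdot k''\rho\kappa^{k''-1}\le\kappa^{k''}.$$
Summing over $\mathbf S'$ with $S_\ell=S$ proves (2).

Now count the realized histories with at most $2\log n$ leaves whose root placement covers $v$, giving each the weight $\prod z$ over its leaves. Given $H$, the root placement is independent of realization. By Lemma 3(c), (1) and (2), the expected weighted count is at most
$$\sum_\tau W_\tau(\mathbf S\text{ covers }v)\le\sum_{k\ge1}4^{k-1}k\rho\kappa^{k-1}\le2\rho.\tag{3}$$
The first block violating (a) would have fewer than $2\log n$ components and weight at least $n$. Summing (3) over $v$ and applying Markov's inequality proves (a).

Distinct final blocks have histories with disjoint leaf sets, which use independent placements given $H$. The $j$ histories in (b) have at most $2\log^2n$ leaves in total. Apply Lemma 3(c) to all these leaves at once. The resulting bound factors into $j$ sums, each at most $2\rho|X|$ by (3). □

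### C. Proof of Theorem 1

*Large and heavy components.* Run Algorithm 1, aborting if a block violates Proposition 1(a). We check that each $\nu_J$ can be sampled in polynomial time.

Enumerate the placements of the boundedly many large components of $J$. For each one, discard the heavy sites that clash with it. By Lemma 3(b), the only remaining constraint is that the heavy components use distinct equivalence classes. Process the classes one at a time, recording the total weight for each subset of components already placed. There are at most $2^{\log n}$ subsets. This dynamic program computes all weights needed to sample $\nu_J$.

*Components with cycles.* Whp they have at most $\omega=\log\log\log n$ nodes in total. Let $X_0$ be the set of nodes lying in a connected subgraph of $G$ with a cycle and at most $\omega$ nodes. Choosing a spanning tree and an extra edge gives
$$\mathbb E|X_0|\le\sum_{k\le\omega}\lambda k^3(8\Lambda)^k=o(\log n).$$
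So whp $|X_0|\le\log n$. Exhaustive search embeds the union of these components in $G[X_0]$ in time $n^{o(1)}$. Proposition 1(b), with $j=1$ and $X=\overline{X_0}$, shows that whp no final block clashes with $X_0$.

*Common components.* Draw an independent set $\tilde B$ with retention probability $\tilde s$. Let $\tilde N_T$ count the components of $G[\tilde B]$ isomorphic to $T$.

There are at most $n^{\delta/4}$ common trees. Each has $m_T(\tilde s)\ge m_T(s)\ge n^{\delta-O(\varepsilon)}\ge n^{\delta/2}$. By Lemma 1(b), whp and uniformly over common $T$,
$$\frac{\tilde N_T}{N_T(s)}\ge(1-o(1))\frac{\tilde se^{-\lambda\tilde s}}{se^{-\lambda s}}.\tag{4}$$
The last fraction exceeds one, because $xe^{-\lambda x}$ increases on $[0,1/\lambda]$.

Condition on $G$ and $\tilde B$. Let $X$ consist of these $\tilde N_T$ components and their neighbors, so $|X|\le D\tilde N_T$. Take $y=\tilde N_T/\log^4n$ and $j=\lceil\log n\rceil\le y/2$. Proposition 1(b) gives
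$$\mathbb P(U_X\ge y\mid G,\tilde B)\le(4\rho D\log^4n)^j\le1/n.$$
Each block clashes with at most $D\log n$ components of $G[\tilde B]$, and $X_0$ clashes with $O(\log^2n)$. So whp, for every common $T$, only $o(\tilde N_T)$ copies clash with something already placed. By (4), at least $N_T(s)$ copies remain. Place the common components of $H$ on them.

No two placed components clash, so the result is an embedding. □

## IV. Conditions for embedding supercritical patterns

The *core* of a graph will mean its largest induced subgraph of minimum degree at least $\mu/2$. Let $K$ be the node set of the core of $H$.

**Theorem 2.** *Consider the following statements.*

*(i) A polynomial-time algorithm achieves one-sided partial alignment.*

*(ii) A polynomial-time algorithm recovers the planted map on all of $K$ whp.*

*(iii) A polynomial-time algorithm finds an embedding whp.*

*If $\lambda s>1$, then (iii) implies (i). There is an absolute constant $C_0$ such that all three are equivalent when $\lambda s\ge C_0\log(2+\lambda)$.*

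Theorem 1.1 of [2] (formally, Theorems 3.10 and 4.10 there) states that MPAlign achieves one-sided partial alignment in polynomial time if the product of the two retention probabilities exceeds $\alpha$ and $\lambda$ is large enough in terms of them. This gives:

**Corollary 1.** *For every $s\in(\alpha,1)$ there is $\lambda_0(s)$ such that, for $\lambda\ge\lambda_0(s)$, a polynomial-time algorithm finds an embedding whp.*

### A. Properties of the core

In this subsection $\mu\ge C_0\log(2+\lambda)$. Write $n'=|B|$, so whp $n'p=(1+o(1))\mu$. The next lemma is proved in Appendix C. Part (e) follows the principle of $k$-core alignment [12].

**Lemma 4.** *Whp the following hold.*

*(a) Every $U\subset B$ with $|U|\le n'/1000$ spans at most $\mu|U|/100$ edges.*

*(b) If $S\subset B$ and $|S|\ge0.99n'$, at most $n'/10^5$ nodes of $B$ have fewer than $0.9\mu$ neighbors in $S$.*

*(c) Any two disjoint subsets of $B$ of size at least $n'/2000$ are joined by an edge.*

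*(d) If $S\subset B$ and $|B\setminus S|\le n'/10^4$, the core of $H[S]$ has at least $0.999n'$ nodes.*

*(e) Let $U\subset B$ and let $\varphi:U\to[n]$ be injective. If each $u\in U$ has at least 30 neighbors $v\in U$ with $\varphi(u)\varphi(v)\in E(G)$, then $\varphi$ is the identity.*

Let $R$ be the set of nodes of $G$ with fewer than $\mu/2$ neighbors in $K$. Then $R\cap K=\emptyset$, and maximality of the core gives $B\setminus K\subset R$. Link two nodes of $R$ if they are adjacent or share a neighbor in $K$. We call the resulting connected classes *cells*. They are small, by an argument in the style of Alon and Kahale [13].

**Lemma 5.** *There is an event $\mathcal E$ holding whp such that, for $1\le t\le\lceil\log n\rceil$,*
$$\mathbb E\big[\mathbb 1_{\mathcal E}\cdot\#\{\text{nodes in cells of size}\ge t\}\big]\le ne^{-2t}.$$
*In particular, whp all cells have at most $\log n$ nodes.*

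*Proof.* Let $\mathcal E$ be the event that $n'p\ge0.999\mu$ and Lemma 4(d) holds. A node being counted is the root of a subtree of $G$ with at most $2t$ nodes, $t$ of which are marked as lying in $R$.

Fix such a marked tree, with node set $X$. The core $K_X$ of $H-X$ is contained in $K$ and is independent of the edges touching $X$. On $\mathcal E$ we have $p|K_X|\ge0.99\mu$. Given such a $K_X$, each marked node independently has fewer than $\mu/2$ neighbors in it with probability at most $e^{-\mu/10}$. By Lemma 1(a), the expectation is at most
$$4t^2n(16\Lambda)^{2t}e^{-\mu t/10}\le ne^{-2t}.\qquad□$$

### B. Proof of Theorem 2

The first implication uses orbit counting, as in [14], and needs only $\mu>1$.

*Proof of (iii) ⟹ (i).* Let $\Gamma$ be the 2-core of $H$. Whp it has a linear number of *branch nodes*, meaning nodes of degree at least three in $\Gamma$ [18]. We show that whp every embedding fixes all but $O(n/\log n)$ of them. Restricting an embedding to the branch nodes then gives (i).

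Let $\varphi:V(\Gamma)\to[n]$ be any injection mapping edges to edges. Set $h(u)=1-1/\ell$ if $u$ lies on a cycle of $\varphi$ of length $\ell$, and $h(u)=1$ otherwise. Then $a=\sum_uh(u)$ is the size of the domain minus the number of cycles. There are at most $4^nn^a$ partial injections with a given $a$: choose the domain, one representative per cycle, and the images of the other nodes.

The arrows $e\mapsto\varphi(e)$, for $e\in E(\Gamma)$, split the set $E^*=E(\Gamma)\cup\varphi(E(\Gamma))\subset E(G)$ into directed paths and cycles. Call a cycle of length $j$ *antipodal* if $\varphi^j$ swaps the endpoints of its edges. Given $\varphi$, at most $n$ node pairs can belong to antipodal cycles. Let $r$ be the number of paths and non-antipodal cycles, and put $b=|E^*|-r$.

Whp $G$ has at most $\Lambda n$ edges. Given $\varphi$, we specify $E^*$ by its antipodal part, together with a first edge and a length for each of the other $r$ pieces. The expected number of pairs $(\varphi,E^*)$ with $E^*\subset E(G)$, $|E^*|\le\Lambda n$ and given $a,b,r$ is at most
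$$4^nn^a\cdot2^n\binom{n^2}{r}2^{\Lambda n}p^{r+b}\le e^{O(n)}n^{a-b}.$$
Here we used $\binom{n^2}{r}p^r\le e^{\lambda n}$. So whp $b\le a+O(n/\log n)$ for all $\varphi$.

Each edge $uv$ of $\Gamma$ contributes $1$ to $b$, unless it lies on a non-antipodal cycle of some length $j$. In that case it contributes $1-1/j$, and $\varphi^j$ fixes $u$ and $v$. Its contribution is therefore always at least $(h(u)+h(v))/2$. Consequently,
$$\sum_uh(u)\,\frac{\deg_\Gamma(u)-2}{2}\le b-a\le O(n/\log n).$$
All terms are nonnegative, and each moved branch node contributes at least $1/4$. □

For the remaining implications, assume $\mu\ge C_0\log(2+\lambda)$.

*Proof of (i) ⟹ (ii).* Call the pairs produced by (i) *seeds*. A *tripod* at $u$ consists of three paths from $u$, of lengths between $1$ and $d$, that are disjoint apart from $u$. The use of three branches comes from MPAlign [3]. For $d=1,\dots,\lfloor\log\log n\rfloor$, do the following, stopping when all of $K$ is matched.

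1. Guess $\varphi(u)=x$ if a tripod at $u$ in $H$ and a tripod at $x$ in $G$ have their ends paired by seeds. Keep one guess per $u$, then one per $x$.
2. Repeatedly unmatch any $u$ with fewer than $\mu/2$ matched neighbors $v$ satisfying $\varphi(u)\varphi(v)\in E(G)$.
3. While an unmatched node has three matched neighbors, match it to the common neighbor of their images.

This takes polynomial time, since degrees are at most $\log n$. By Lemma 4(e), no error survives step 2. By Lemma 1(c), step 3 creates none.

Suppose step 1 is correct on all but $n'/10^4$ nodes of $B$. By Lemma 4(d), at most $n'/1000$ nodes are unmatched after step 2. As long as part of $K$ is unmatched, Lemma 4(a) gives a node in that part with at most $\mu/50$ neighbors in it. This node has three matched neighbors, so step 3 matches all of $K$.

It remains to show that, with probability arbitrarily close to one, step 1 has this accuracy for some fixed $d$. For fixed $r$, the sizes of radius-$r$ balls in $G$ have bounded second moment. By Markov and Cauchy–Schwarz, with probability arbitrarily close to one,
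$$\text{every set }U\text{ has }O(\sqrt{n|U|})\text{ nodes within distance }r.\tag{5}$$

Choose a large constant $t$. By Lemmas 2 and 5, with probability arbitrarily close to one, at least $\beta n/2$ correct seeds lie neither in cells of size at least $t$ nor in components of $H$ of size less than $t$. These seeds are within $H$-distance $t$ of $K$. By (5), a linear number of nodes of $K$ are within $H$-distance $t$ of a correct seed.

A subset of $K$ of size at most $n'/2000$ at least doubles when its neighbors in $K$ are added, since otherwise Lemma 4(a) would fail. Together with Lemma 4(c), this gives a constant $r$ such that the set $S$ of nodes within $H$-distance $r$ of a correct seed has $|S|\ge0.99n'$.

Let each node of $S$, other than the correct seeds, point to a neighbor closer to them. At most $2n'/\mu$ nodes receive $\mu/2$ or more pointers. By Lemma 4(b), all but $n'/10^5+2n'/\mu$ nodes $u$ have three neighbors in $S$ that do not point to $u$.

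Take $d=r+1$. Discard the nodes whose radius-$2d$ ball in $G$ contains a cycle or the pattern node of an incorrect seed. There are $o(n)$ of them, by local tree-likeness and (5). For each remaining $u$, following the pointers from its three neighbors gives a tripod ending at correct seeds. Thus $u$ receives a guess. Every guess for $u$ is correct, because two tripods in a tree with the same ends have the same center. Keeping one guess per $x$ loses $o(n)$ further nodes. This gives the required accuracy. □

*Proof of (ii) ⟹ (iii).* Knowing $K$ inside $G$, we can compute the cells. Call a component of $H-K$ *anchored* if it has a neighbor in $K$, and *free* otherwise. All neighbors in $R$ of a core node lie in one cell, so we know the cell containing each anchored component. Let $H_Q$ be the union of the anchored components in cell $Q$.

A free component $F$ *fits* in $Q$ if $H_Q\cup F$ embeds in $G[Q]$ with every node keeping its exact set of neighbors in $K$. To test this, enumerate the subsets of $Q$ and test isomorphism of node-colored graphs. The latter takes time $e^{o(m)}$ on $m$ nodes [15], so the whole test is polynomial by Lemma 5.

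Use bipartite matching to assign the free components to distinct cells in which they fit. In unassigned cells, embed $H_Q$ alone. No edge joins two cells, so this yields an embedding of $H$. We prove that the assignment exists whp.

Call a tree *light* if $\mu|T|+\Psi(T)\le0.8\log n$. Call a free component *rare* if it is not a light tree. Let $\mathcal F$ record $B$, the edges inside $B$, and the edges between $K$ and $[n]\setminus B$. It determines $R$. Edges from free components to $[n]\setminus B$ remain independent given $\mathcal F$.

*Rare components stay in their planted cells.* Whp free components have at most $\log n$ nodes. A given set of $k\le\log n$ nodes has no outside neighbor in $B$ with probability at most $2e^{-\mu k}$. For a $k$-node tree that is not light,
$$e^{-\mu k-\Psi(T)}\le e^{-\mu k/10}n^{-0.72}.$$
By Lemma 1(a), the expected number of rare tree components of size at most $\log n$ is $O(n^{0.28})$. Those with a cycle contribute at most $\sum_k2\lambda k^2(8\Lambda)^ke^{-\mu k}=O(1)$. So whp there are at most $n^{0.3}$ rare components.

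Given $\mathcal F$, fix two of them, $F$ and $F'$. Reveal all edges not touching them and form the linked classes of $R\setminus(F\cup F')$. If $F$ and $F'$ share a cell of size at most $\log n$, both have an edge to one such class $Q$ with $|Q|\le\log n$. This has probability at most
$$\sum_Q(p|Q|\log n)^2\le p^2n\log^3n.$$
A union bound over $n^{0.6}$ pairs shows that whp the rare components occupy distinct cells. Each fits in its own.

*Light components receive separate cells.* A *$T$-island* is a cell that induces a copy of the tree $T$ and has no neighbor in $K$. A component isomorphic to $T$ fits in every $T$-island. Subtrees of light trees are light, so an island of light type contains no rare component. It suffices to show that the number $I_T$ of $T$-islands is at least $N_T(s)$ for every light $T$.

Let $k=|T|\le(\log n)/\mu$, and let $J_T$ count the $T$-islands contained in $B$. We estimate $J_T$ under two different conditionings.

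There are at most $n^{0.01}$ light trees, each with $m_T(s)\ge n^{0.2}/(2\lambda)$. By Lemma 1(b), whp all have $N_T(s)\ge n^{0.19}$. Given $B$ and $G[B]$ with $p|K|\ge0.99\mu$, nodes outside $B$ enter $R$ independently with probability at most $e^{-\mu/10}$. Hence whp
$$p|R\setminus B|\le2\lambda(1-s)e^{-\mu/10}\le(1-s)/4.$$
Given $\mathcal F$, each $T$-component is independently an island with probability $(1-p)^{k|R\setminus B|}\ge e^{-k(1-s)/2}$. Chernoff's bound gives, whp for all light $T$,
$$J_T\ge(1-o(1))e^{-k(1-s)/2}N_T(s)\ge n^{0.17}.\tag{6}$$

Now condition instead on $(G,K)$, which determines the islands. An outside neighbor of an island is in neither $R$ nor $K$, and so is not in $B$. Changing $B$ within islands thus only changes tree components of $G[B]$, and leaves the core unchanged. Island nodes therefore still belong to $B$ independently with probability $s$, and $J_T\sim\mathrm{Bin}(I_T,s^k)$. By Chernoff's bound, whp for all light $T$,
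$$J_T\le(1+n^{-0.01})s^kI_T+n^{0.1}.$$
Combining this with (6) and $1/s\ge e^{1-s}$ gives
$$I_T\ge(1-o(1))e^{k(1-s)/2}N_T(s)\ge N_T(s).\qquad□$$

**Remark 1.** For $s\le\alpha$, tree correlation testing is impossible [2]. Low-degree bounds in the symmetric edge model [16] suggest that alignment is then computationally hard. If this holds in our model, the embedding problem at large $\lambda$ is easy for $s<1/\lambda$, hard for $1/\lambda<s<\alpha$, and easy again above $\alpha$. Only the middle assertion is conditional.

## V. Conclusion and outlook

The relation between subgraph isomorphism and alignment changes at $\lambda s=1$. Below this point, embeddings can be found efficiently even though the planted map is lost. Above it, every embedding exposes a linear part of the planted map. For $\lambda s\ge C_0\log(2+\lambda)$, any one-sided partial alignment can in turn be converted into a full embedding.

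We have not settled the critical case, or the converse implication for $1<\lambda s<C_0\log(2+\lambda)$. The exponent of the running time in Theorem 1 depends on $\lambda$ and $s$ and is large. It would also be interesting to treat the varying edge densities model of [1], where the embedding must use every host node.

## Appendix

### A. Proof of Lemma 1

(a) The case $k=1$ is trivial. For $k\ge2$, the number of trees on $k$ given nodes with degrees $(d_x)$ is
$$\frac{(k-2)!}{\prod_x(d_x-1)!}\le(k-2)!\,2^ke^{-\Psi},$$
since $\prod_xd_x\le2^k$ by the AM–GM inequality. There are at most $4^k$ degree sequences. Multiplying by $\binom nkp^{k-1}$ proves the claim.

(b) With $k=|T|$,
$$\mathbb EN_T(s)=\frac{n!\,s^kp^{k-1}(1-p)^{\binom{k-1}2}}{(n-k)!\,|\mathrm{Aut}\,T|}\big(1-s+s(1-p)^k\big)^{n-k}.$$
This equals $m_T(s)(1+O(k^2/n))$. The same computation for two disjoint copies gives $\mathbb E[N_T(N_T-1)]=m_T^2(1+O(k^2/n))$. Since $m_T=O(n)$, the variance is $O(m_T\log^2n)$. Apply Chebyshev's inequality with relative error $1/\log n$, and a union bound.

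(c) The degree bound is standard. For $r\ge1$, the expected number of subgraphs with $v$ nodes and $v+r$ edges is at most $(e^2\Lambda)^v(e\Lambda v/n)^r$. If $v\le\log^5n$ and $r>C_1v/\log n$, this is at most $n^{-r/4}$. Sum over $v$ and $r$. □

### B. Proof of Lemma 3

(a) By Lemma 1(a), whp $G$ has polynomially many subtrees with at most $L$ nodes. They can be listed by adding one leaf at a time.

(b) Two disjoint heavy sites at distance at most $2\varepsilon\log n$, joined by a shortest path, form a subtree with at most $4\varepsilon\log n$ nodes and $\Psi\ge1.8\log n$. Lemma 1(a) excludes this whp for small $\varepsilon$. Hence two heavy sites that clash with a common heavy site intersect.

(c) The probability is zero if two of the sites clash. Otherwise it equals the product of the individual probabilities times $(1-s)^{-r}$, where $r=\sum_y(j_y-1)$. The sum runs over outside nodes $y$ adjacent to $j_y\ge2$ of the sites.

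These nodes and the sites form a subgraph with at most $\min(jL+r,jD)$ nodes. Its edges outnumber its nodes by at least $r-j$. Lemma 1(c) gives $r-j\le C_1(jL+r)/\log n$, so $r=O(j)$. Choose $C$ accordingly.

(d) *Large sites.* We first work on trees. For a Galton–Watson tree with $\mathrm{Poi}(\lambda)$ offspring and $u\ge0$, let
$$\Phi(u)=\mathbb E\exp\Big(u\sum_x\tilde s^{\,\mathrm{depth}(x)}\Big),\qquad\text{so that}\qquad\Phi(u)=\exp\big(u+\lambda(\Phi(\tilde su)-1)\big).$$
Put $b=2/(1-\lambda\tilde s)$. Induction over depth truncations gives $\Phi(u)\le1+bu$ for small $u$, because there $e^{(b-1)u}\le1+bu$. The functional equation extends finiteness to all $u$. Thus $\Phi$ is smooth and convex, with $\Phi'\ge1$.

Let $M=12/\varepsilon$. Choose an integer $m$ so large that $\theta=M/m$ satisfies $\theta\sup_{[0,M]}\Phi''\le2(\tilde s-s)$. For $j\le m$, Taylor's formula gives
$$\mathbb E\,\Phi(\theta\,\mathrm{Bin}(j,s))\le\Phi(\theta sj)+(\tilde s-s)\theta j\le\Phi(\theta\tilde sj).\tag{7}$$

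In a rooted tree, keep the root and keep each other node with probability $s$. Let $Z$ be the expectation of $\exp(\theta\cdot\text{size of the root cluster})$, given the tree. Then $Z=e^\theta\prod_x(1-s+sZ_x)$, the product running over the children of the root.

Take a Galton–Watson tree with $\mathrm{Bin}(n,p)$ offspring truncated at depth $d$, and let $F^{(d)}_j=\mathbb EZ^j$. We have $F_j^{(0)}=e^{\theta j}$ and
$$F_j^{(d+1)}\le\exp\Big(\theta j+\lambda\big(\mathbb EF^{(d)}_{\mathrm{Bin}(j,s)}-1\big)\Big).$$
By (7) and induction, $F^{(d)}_j\le\Phi(\theta j)$ for all $d$ and $j\le m$. So $\mathbb EZ^m\le\Phi(M)$, and
$$\mathbb P(Z>n^{\theta\varepsilon/4})\le\Phi(M)n^{-3}.$$

In the breadth-first tree of $G$ from $v$, the descendants of a node $x$ are dominated by this Galton–Watson tree. A union bound over $(v,x)$ and Markov's inequality show that whp, for all $v$ and $x$,
$$\mathbb P_G\big(\text{the cluster of }x\text{ among its descendants has size}\ge\tfrac\varepsilon2\log n\big)\le n^{-\theta\varepsilon/4}.\tag{8}$$
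The same domination, with the bound $\Phi(1)<\infty$ on the exponential moment, gives whp $\sum_x\tilde s^{\,\mathrm{dist}(v,x)}\le2\log n$ for all $v$.

Let $r=\lfloor\log n/(5C_1)\rfloor$. Each radius-$r$ ball has at most one edge outside its breadth-first tree. Indeed, two such edges would give a subgraph with at most $4r+1$ nodes and more edges than nodes, contradicting Lemma 1(c).

Each of the at most $2\tilde s^{-r}\log n$ nodes at distance $r$ from $v$ is therefore reached by at most two paths in the ball. The component of $v$ in $H$ reaches distance $r$ with probability at most $4(s/\tilde s)^r\log n$.

If it does not, it consists of at most two clusters of the breadth-first tree. The top of each is $v$, or lies on the tree path from $v$ to an endpoint of the extra edge. Applying (8) to these $O(\log n)$ nodes proves the first bound in (d).

*Heavy sites.* Write $g_x=\deg_G(x)$. We first show that whp every set $S$ inducing a tree with at most $\varepsilon\log n$ nodes satisfies
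$$\sum_{x\in S}\log(g_x!)\le(1+\delta)\log n.\tag{9}$$
Split $g_x=d_x+f_x$ into neighbors inside and outside $S$, and let $\eta=1/(1+\delta/2)$. Then
$$(g_x!)^\eta\le2^{d_x}d_x!\cdot2^{f_x}(f_x!)^\eta.$$
The $f_x$ are independent of each other and of the edges inside $S$. Moreover,
$$\mathbb E[2^{f_x}(f_x!)^\eta]\le\sum_j(2\lambda)^j(j!)^{\eta-1}<\infty.$$
By Lemma 1(a), $\mathbb E\sum_S\prod_{x\in S}(g_x!)^\eta\le n^{1+O(\varepsilon)}$. Since $\eta(1+\delta)>1$, Markov's inequality proves (9) for small $\varepsilon$.

Now fix $G$ and explore the component of $v$ in $H$. When processing $x$, reveal which of its unexamined neighbors lie in $B$, and let $b_x$ be their number. Put $y_x=\log(g_x!)/g_x\le\log\log n$, with $y_x=0$ if $g_x=0$. By Hoeffding's lemma, for $\xi>0$,
$$\exp\Big(\xi\sum_x(b_x-sg_x)y_x-\frac{\xi^2}8\sum_xg_xy_x^2\Big)\tag{10}$$
is a supermartingale along the exploration.

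Suppose the component is a heavy site $S$. Since $\log(j!)/j$ is nondecreasing,
$$(1-\delta)\log n\le\Psi(G[S])\le\sum_{x\in S}(b_x+1)y_x.$$
Separating the nodes with $g_x\ge2/\delta$ from the others and using (9),
$$\sum_xy_x\le\frac\delta2\sum_xg_xy_x+|S|\log(2/\delta)\le\delta\log n.$$
Therefore
$$\sum_x(b_x-sg_x)y_x\ge\big(1-2\delta-s(1+\delta)\big)\log n\ge\delta\log n,$$
while $\sum_xg_xy_x^2\le2\log n\log\log n$. For $\xi=\delta/\log\log n$, the final value of (10) is then at least $n^{3\delta^2/(4\log\log n)}$. Markov's inequality proves the second bound in (d). □

### C. Proof of Lemma 4

Condition on $B$, with $n'p=(1+o(1))\mu$. Recall that $\mu$ exceeds a large absolute constant.

(a) For $u=xn'$ with $x\le10^{-3}$, some $u$-set violates the claim with probability at most $(e/x)^u(137x)^{\mu u/100}$. Since $137x\le x^{1/4}$, this is at most $x^u$. The sum over $u$ tends to zero.

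(b), (c) For a fixed pair of sets witnessing failure, Chernoff's bound gives probability at most $e^{-c'\mu n'}$, with $c'>0$ absolute. There are at most $4^{n'}$ pairs.

(d) Let $X_0$ consist of $B\setminus S$ and the exceptional nodes of (b). Repeatedly add a node having more than $\mu/40$ neighbors in the current set. If $X_0$ is nonempty, $|X_0|$ additions would violate (a). So the final set has at most $2|X_0|\le n'/1000$ nodes. Its complement lies in $S$ and has minimum degree at least $0.9\mu-\mu/40\ge\mu/2$.

(e) Suppose $\varphi$ moves $j\ge1$ nodes. For a moved node $u$, at most two of its 30 neighbors are fixed, since they would be common neighbors of $u$ and $\varphi(u)$. So at least $14j$ edges among the moved nodes are mapped to edges. At most $j/2$ of them are mapped to themselves.

From the others, greedily choose $3j$ edges that are distinct from all their images. This is possible because each choice excludes at most two further edges. The expected number of such configurations is at most
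$$\sum_{j\ge1}n^{2j}\binom{\binom j2}{3j}p^{6j}\le\sum_{j\ge1}(\lambda^6/n)^j\to0.\qquad□$$
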